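# Posterior distributions for counting processes with several time scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim (1999) showed that Lévy processes are conjugate priors for the cumulative intensity $A$ in Aalen's multiplicative model. We find the posterior distribution in a larger class of models, in which $A$ is read by finitely many predictable, absolutely continuous clocks and the clock responsible for an event need not be observed. The class contains effective age models, additive hazards on several time scales and Hawkes processes. The prior is a Lévy process whose characteristics are absolutely continuous in time, apart from fixed jumps. Given a record with finitely many events, the posterior is an explicit finite mixture of Lévy processes. Only those attributions of events to clocks which need the fewest new jump locations receive weight. For left-continuous exposures and priors that allow jumps of size in $(0,1)$ everywhere, conjugacy holds after every event if and only if active clocks that cannot be told apart always agree. For independent copies, an absolutely continuous truth and priors that resemble the beta process, we also find, under moment and positivity conditions, the limit of the posterior and a necessary and sufficient condition for consistency.

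*AMS subject classifications.* Primary 62C10; secondary 60G55, 62G20.

*Key words and phrases.* Counting process, Lévy process, conjugacy, multiple time scales, Hawkes process, posterior consistency.

## 1. Introduction

A counting process $N$ on $[0,\tau]$ follows the multiplicative model of Aalen (1978) if its compensator is $\int_0^tY(u)\,dA(u)$, with $Y$ predictable and $A$ unknown. Kim (1999) proved that if $A$ is a Lévy process a priori, then it is a Lévy process a posteriori, and he computed its characteristics. This unified conjugacy results that go back to Doksum (1974) and Hjort (1990).

In the multiplicative model an event at time $t$ concerns $A$ at the point $t$. Many models lack this property. A repair resets the age of a machine. Mortality depends on both age and calendar time. In a Hawkes process each event starts a new time scale, and the parent of an event is not recorded. In all these cases the compensator has the form

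$$
\Lambda(t)=\sum_k\int_0^tY_k(u)\,A(d\theta_k(u)),\tag{1.1}
$$

where the *clocks* $\theta_k$ are predictable. This paper extends Kim's theorem to such models. There are three results.

1. Given finitely many events, the posterior is a finite mixture of Lévy processes with explicit weights (Theorem 3.1). It is supported on the explanations of the data that use the fewest new jump locations. The priors are those of Kim, except that a drift and countably many fixed jumps are also allowed.
2. For left-continuous exposures and priors that allow jumps of size in $(0,1)$ everywhere, we determine exactly which of these models are conjugate (Theorem 3.2).
3. For independent copies, under conditions (C1) and (C2) below, the posterior converges to the result of one EM step from an explicit starting point. This yields an exact criterion for consistency (Theorem 3.3).

Earlier posterior formulas are mostly of two kinds. In the first kind, the point of $A$ that caused each event is observed. Besides Kim's theorem, this includes Markov renewal processes [Phelan (1990)], repair models [Sethuraman and Hollander (2009)], marked survival data [James (2006)] and trait models [Broderick, Wilson and Jordan (2018)]. In the second kind, the cause is hidden but the intensity is absolutely continuous, so that Bayes' formula applies. This includes kernel mixtures [Lo and Weng (1989), James (2005), Del Sole, Lijoi and Prünster (2026)] and the Hawkes models of Donnet, Rivoirard and Rousseau (2020).

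In (1.1) the cause is hidden and the model is also undominated, because $A$ has jumps at unknown places. The closest precedent is Hjort (2003, Section 7), who discusses beta processes in Aalen's additive hazard model. There all clocks show the same time $t$, and we claim no novelty for the posterior in that special case. We know of no earlier formula for general clocks. Our results do not contain those on kernel mixtures or general mark spaces.

The use of the Palm formula for posterior calculations is taken from James (2005). The principle that an exact tie rules out explanations under which it would be accidental appears in Antoniak (1974) for Dirichlet processes, and in Wu et al. (2018) for finite-dimensional models.

Section 2 collects the facts we need on Lévy processes. Section 3 states the model and the three theorems, and Section 4 gives examples. Theorem 3.3 is proved in the Appendix.

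## 2. Lévy processes and the Palm formula

Let $\mathscr A$ be the set of locally finite measures $a$ on $\mathbb R$ with $a\{s\}\le1$ for all $s$. We identify a measure with its distribution function. Several unknown functions can be treated as one by placing them on disjoint intervals.

As in Kim (1999), a Lévy process has independent increments, which need not be stationary. Our prior $P$ is the law of

$$
A(ds)=b(s)\,ds+\int_{(0,1]}x\,\mu(ds,dx)+\sum_{u\in U}\xi_u\,\delta_u(ds).\tag{2.1}
$$

Here $b\ge0$, $\mu$ is a Poisson random measure with mean measure $\nu(ds,dx)=F_s(dx)\,ds$, and $U$ is countable. The variable $\xi_u$ has law $H_u$ on $[0,1]$, and $\mu$ and the $\xi_u$ are mutually independent. Put

$$
G_s(dx)=b(s)\,\delta_0(dx)+x\,F_s(dx).
$$

We assume that each $G_s$ is finite and that $\mathrm E A(B)<\infty$ for bounded $B$. Kim's priors have $b=0$ and $U$ finite. The beta process with mean density $a_0$ and concentration $c$ has $U=\varnothing$ and $G_s(dx)=a_0(s)c(s)(1-x)^{c(s)-1}dx$.

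We use two standard properties of $\mu$. The first is the Mecke equation [Last and Penrose (2018), Theorem 4.1]: for measurable $f\ge0$,

$$
\mathrm E\int f(z,\mu)\,\mu(dz)=\int \mathrm Ef(z,\mu+\delta_z)\,\nu(dz).\tag{2.2}
$$

The second follows from the Laplace functional [see James (2005), Proposition 2.1]. If $0\le\ell\le1$ and $\int(1-\ell)\,d\nu<\infty$, then

$$
\mathrm E\Big[f(\mu)\prod_{z\in\mu}\ell(z)\Big]=\exp\Big\{-\int(1-\ell)\,d\nu\Big\}\,\mathrm Ef(\mu_\ell),\tag{2.3}
$$

where $\mu_\ell$ is Poisson with mean measure $\ell\,d\nu$.

For a finite set $S$ disjoint from $U$, let $P_S$ be the image of $P\otimes\bigotimes_{s\in S}G_s$ under the map $(a,(x_s))\mapsto a+\sum_{s\in S}x_s\delta_s$. This is a finite measure on $\mathscr A$, and $P_\varnothing=P$.

**Lemma 1.** (a) *If $B$ is countable and disjoint from $U\cup S$, then $a(B)=0$ for $P_S$-almost every $a$.*

(b) *For measurable $f\ge0$,*

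$$
\int\!\!\int_{(U\cup S)^c}f(s,a)\,a(ds)\,P_S(da)=\int_{(U\cup S)^c}\int f(s,a)\,P_{S\cup\{s\}}(da)\,ds .
$$

**Proof.** Outside $U\cup S$ only the first two terms of (2.1) contribute. Their mean measure is absolutely continuous, which gives (a). For (b), apply Fubini's theorem to the first term and (2.2) to the second. The results correspond to the parts $b(s)\delta_0(dx)$ and $xF_s(dx)$ of $G_s$. □

## 3. Posterior distribution

We first define the model. Fix a finite set of *labels*. A *history* is a sequence $h=(t_1,z_1,\dots,t_i,z_i)$ with $0=t_0<t_1<\dots<t_i\le\tau$. Each $z_j$ is a nonzero vector of nonnegative integers indexed by the labels.

A *clock model* attaches to each history a finite list of clocks. Clock $k$ has a label $e_k$. For $t\in(t_i,\tau]$ it has an *exposure* $Y_k(t)\in[0,1]$, an integrable *speed* $v_k(t)>0$ and a *reading*

$$
\theta_k(t)=\theta_k(t_i)+\int_{t_i}^tv_k(u)\,du .
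$$

These objects may depend on $(h,t)$ in any Borel measurable way. A clock is *active* at $t$ if $Y_k(t)>0$. We write $a(d\theta_k(t))$ for the measure $B\mapsto a(\theta_k(B))$.

Suppose that $A=a$ and that the first $i$ events have produced the history $h$. Conditionally on the whole past, the clocks attached to $h$ then have independent ringing times, with hazard measures $Y_k(t)\,a(d\theta_k(t))$ on $(t_i,\tau]$. The next event time $T_{i+1}$ is the first ringing time, or $\infty$ if there is none. Let $R_{i+1}$ be the set of clocks that ring at $T_{i+1}$. We observe $T_{i+1}$ and the vector $z_{i+1}$ that counts the labels in $R_{i+1}$. We do not observe $R_{i+1}$ itself. After the event, the clocks of the new history take over.

The number $N_e(t)$ of rings with label $e$ up to time $t$ has compensator (1.1), summed over the clocks with that label. Kim's model has one clock, with $\theta(t)=t$. Independent copies of a clock model form a clock model, since they can be run one after another. Covariates and censoring variables that are external to the process and independent of $A$ are handled by conditioning.

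Now let $h=(t_1,z_1,\dots,t_q,z_q)$ be the complete record on $[0,\tau]$. A *visit* to a point $s$ is a pair $(k,t)$ such that clock $k$ is active at $t$ and $\theta_k(t)=s$. The visits are determined by $h$. Their number is bounded in $s$, and the visited points form a bounded set. Put

$$
Y_\bullet(s)=\sum_{\text{visits to }s}Y_k(t),\qquad \ell_s(x)=\prod_{\text{visits to }s}(1-Y_k(t)x).
$$

An *explanation* of $h$ is a sequence $\rho=(R_1,\dots,R_q)$, where $R_i$ is a set of clocks active at $t_i$ with label counts $z_i$. Under $\rho$, the visits $(k,t_i)$ with $k\in R_i$ are *rings* and all other visits are *silent*. Define

$$
L^\rho_s(x)=\prod_{\text{rings at }s}Y_k(t)x\prod_{\text{silent visits to }s}(1-Y_k(t)x).
$$

Let $S(\rho)$ be the set of points outside $U$ that receive a ring. For $s\in S(\rho)$, let $v_\rho(s)$ be the speed $v_k(t)$ of the first ring at $s$, where rings are ordered by time and then by index. For such $s$ the function $x^{-1}L_s^\rho(x)$ is a polynomial, and we evaluate it as such at $x=0$. The *weight* of $\rho$ is

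$$
w(\rho)=\prod_{u\in U}\int L_u^\rho(x)\,H_u(dx)\ \prod_{s\in S(\rho)}v_\rho(s)\int x^{-1}L^\rho_s(x)\,G_s(dx).\tag{3.1}
$$

Finally, let $\mathscr R(h)$ be the set of explanations of $h$ for which the cardinality $|S(\rho)|$ is smallest.

**Theorem 3.1.** *Let $N$ follow a clock model and let $A$ have the prior (2.1). For almost every record $h$ with finitely many events, the posterior distribution of $A$ is*

$$
\frac{\sum_{\rho\in\mathscr R(h)}w(\rho)\,Q_\rho}{\sum_{\rho\in\mathscr R(h)}w(\rho)},\tag{3.2}
$$

*and the denominator is positive. For $w(\rho)>0$, $Q_\rho$ is the law of a Lévy process with drift $b$, Lévy measure $\ell_s(x)F_s(dx)\,ds$ and fixed jumps on $U\cup S(\rho)$. The laws of the fixed jumps are proportional to*

$$
L_u^\rho(x)\,H_u(dx)\quad(u\in U),\qquad x^{-1}L_s^\rho(x)\,G_s(dx)\quad(s\in S(\rho)).
$$

**Proof.** The laws of the data given $A$ need not be dominated. We shall construct a measure that dominates the marginal law, and compute the joint law relative to it.

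*Step 1: ties.* For a history $h$ of length $i$, let $V(h)$ be the finite set of points visited at the times $t_1,\dots,t_i$. Let $D(h)$ be the set of $t\in(t_i,\tau]$ at which some clock attached to $h$ is active and reads a point of $U\cup V(h)$. Readings are strictly increasing, so $D(h)$ is countable.

Write $h_j$ for the first $j$ events of $h$. Call the $j$th event *tied* if $t_j\in D(h_{j-1})$. This property depends on the data and not on the explanation. Call an explanation *admissible* if the following two conditions hold.

- At each untied event, all ringing clocks have the same reading.
- At each tied event, every ringing clock reads a point that lies in $U$ or received a ring at an earlier event.

An untied event adds at least one point to $S(\rho)$, and it adds exactly one if and only if the first condition holds there. A tied event adds no point if and only if the second condition holds there. Hence, if $h$ has $r$ untied events,

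$$
|S(\rho)|\ge r,\quad\text{with equality if and only if $\rho$ is admissible.}\tag{3.3}
$$

Define a measure on histories of length $i$ by

$$
M_i(dh)=\prod_{j=1}^i\Big\{dt_j+\sum_{t\in D(h_{j-1})}\delta_t(dt_j)\Big\},
$$

with counting measure for the $z_j$. The points of $D(h)$ can be enumerated measurably by inverting the clocks. Each factor is therefore a countable sum of finite kernels, and Fubini's theorem applies to nonnegative functions.

*Step 2: the joint law up to the $i$th event.* Let $\rho$ explain a history $h$ of length $i$, and let $t\ge t_i$. Define $L^\rho_{s,t}$ as $L_s^\rho$, but using only the visits made up to and including time $t$. For $s\in S(\rho)$, write $\tilde L^\rho_{s,t}(x)=x^{-1}L^\rho_{s,t}(x)$. Put

$$
B_t=\int_0^t\sum_kY_k(u)\,v_k(u)\,b(\theta_k(u))\,du,
$$

$$
\Phi_{\rho,t}(a)=e^{-B_t}\prod_{s\in S(\rho)}v_\rho(s)\,\tilde L^\rho_{s,t}(a\{s\})\prod_{s\notin S(\rho)}L^\rho_{s,t}(a\{s\}).
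$$

Only countably many factors differ from 1. We claim that on $\{T_i\le\tau\}$ the joint law of the first $i$ events, their ring sets and $A$ is

$$
M_i(dh)\ I(\rho\text{ is admissible})\ \Phi_{\rho,t_i}(a)\,P_{S(\rho)}(da).\tag{3.4}
$$

For $i=0$ this is the prior. Assume (3.4) for $i$. Fix $h$ and an admissible $\rho$, and write $S=S(\rho)$ and $D=D(h)$. Note that $S\subset V(h)$.

Let $R$ be a nonempty set of clocks attached to $h$, let $k$ be its least element, and put $\rho'=(\rho,R)$. Write $y_l(t)=Y_l(t)\,a\{\theta_l(t)\}$. The continuous part of $a$ is $b(s)\,ds$, so the probability that no clock rings in $(t_i,t)$ is

$$
\sigma(t,a)=e^{-(B_t-B_{t_i})}\prod_l\prod_{t_i<u<t}(1-y_l(u)).
$$

By the independence of the ringing times,

$$
\Pr\{T_{i+1}\in dt,\ R_{i+1}=R\mid h,\rho,a\}=\pi(t,a)\,a(d\theta_k(t)),\tag{3.5}
$$

where

$$
\pi(t,a)=\sigma(t,a)\,Y_k(t)\prod_{l\in R\setminus\{k\}}y_l(t)\prod_{l\notin R}(1-y_l(t)).
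$$

We multiply (3.5) by $\Phi_{\rho,t_i}(a)P_S(da)$ and treat $D$ and its complement separately. Only times at which every clock in $R$ is active contribute.

Let $t\in D$. The mass of (3.5) at $t$ contains the factor $\prod_{l\in R}a\{\theta_l(t)\}$. By Lemma 1(a), it vanishes $P_S$-almost everywhere unless every clock in $R$ reads a point of $U\cup S$, that is, unless $\rho'$ is admissible. In that case $S(\rho')=S$ and

$$
\Phi_{\rho,t_i}(a)\,\pi(t,a)\,a\{\theta_k(t)\}=\Phi_{\rho',t}(a).
$$

Summing over the countable set $D$ gives the part of (3.4) in which event $i+1$ is tied.

Let $t\notin D$. Then no active clock reads a point of $U\cup S$. On this set of times, Lemma 1(b) and the substitution $s=\theta_k(t)$ give

$$
a(d\theta_k(t))\,P_S(da)=v_k(t)\,dt\ P_{S\cup\{s\}}(da).
$$

Fix $t$ and apply Lemma 1(a) to $P_{S\cup\{s\}}$. It shows that $y_l(t)=0$ almost everywhere whenever $\theta_l(t)\ne s$. So $\pi(t,a)$ vanishes almost everywhere unless all clocks in $R$ read $s$, that is, unless $\rho'$ is admissible. In that case $S(\rho')=S\cup\{s\}$, $v_{\rho'}(s)=v_k(t)$ and

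$$
\Phi_{\rho,t_i}(a)\,\pi(t,a)\,v_k(t)=\Phi_{\rho',t}(a).
$$

Indeed, the earlier silent visits to $s$ are contained in $\Phi_{\rho,t_i}$ and $\sigma$. The ring $(k,t)$ contributes $Y_k(t)$ without the factor $a\{s\}$, which is the division by $x$ in $\tilde L$. This proves (3.4) for $i+1$.

*Step 3: the complete record.* Multiplying (3.4) for $i=q$ by the probability of no ring in $(t_q,\tau]$ replaces $\Phi_{\rho,t_q}$ by $\Phi_{\rho,\tau}$. Under $P_{S(\rho)}$, the Poisson part and the individual jumps on $U\cup S(\rho)$ have a product measure, and $\Phi_{\rho,\tau}$ factorizes accordingly.

We have $L^\rho_s=\ell_s$ for all but finitely many $s$. Also $1-\ell_s(x)\le Y_\bullet(s)x$, so (2.3) applies to the Poisson part. Therefore

$$
\Phi_{\rho,\tau}(a)\,P_{S(\rho)}(da)=e^{-\Psi(h)}\,w(\rho)\,Q_\rho(da),\qquad
\Psi(h)=B_\tau+\int(1-\ell_s(x))\,\nu(ds,dx),\tag{3.6}
$$

where both sides are zero if $w(\rho)=0$. The number $\Psi(h)$ is finite and does not depend on $\rho$. On the event that there are exactly $q$ events, the joint law of the record and $A$ is thus

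$$
M_q(dh)\ e^{-\Psi(h)}\sum_{\rho\text{ admissible}}w(\rho)\,Q_\rho(da).\tag{3.7}
$$

Almost every record consequently has an admissible explanation of positive weight. For such a record, (3.3) shows that the admissible explanations are exactly the members of $\mathscr R(h)$. Normalizing (3.7) gives (3.2). □

**Remark.** By (3.7), the marginal law of the record has density $e^{-\Psi(h)}\sum_{\rho\text{ admissible}}w(\rho)$ with respect to $M_q$. The measure $M_q$ depends on the prior only through $U$. So this density is an ordinary likelihood for any hyperparameters of $b$, $F$ and $H$.

The number of terms in (3.2) may grow exponentially with $q$. Without ties the sum factorizes, and the posterior can be sampled one event at a time. For a visit $(k,t)$ to $s$, let $\ell_s^{k,t}$ be the product $\ell_s$ with the factor of that visit left out.

**Corollary 3.1.** *Suppose that no event is tied and that each event is a single ring. Then (3.2) is the law of*

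$$
A^0+\sum_{i=1}^qX_i\,\delta_{\Theta_i},
$$

*where $A^0,(\Theta_1,X_1),\dots,(\Theta_q,X_q)$ are independent. The process $A^0$ has the form (2.1), with $G_s$ replaced by $\ell_sG_s$ and $H_u$ by the normalization of $\ell_uH_u$. The law of $(\Theta_i,X_i)$ is proportional to*

$$
\sum_kY_k(t_i)\,v_k(t_i)\ \delta_{\theta_k(t_i)}(ds)\ \ell_s^{k,t_i}(x)\,G_s(dx),\tag{3.8}
$$

*where the sum is over the clocks that are active at $t_i$ and have the observed label.*

**Proof.** Points visited at different event times are distinct and lie outside $U$. So every explanation belongs to $\mathscr R(h)$, and each point of $S(\rho)$ receives exactly one ring. The factor of (3.1) for that point depends only on the clock chosen for that event. The same is true of the law of its jump, and the rest of $Q_\rho$ does not depend on $\rho$. □

We next ask when the mixture is itself a Lévy process. Call a time *ambiguous* if two clocks active at that time have the same label and different readings. If the events accumulate, only times before the accumulation point are considered.

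**Theorem 3.2.** *Suppose that the exposures attached to each history are left continuous in $t$, and that $G_s((0,1))>0$ at every point that an active clock can read. Then the following are equivalent.*

(i) *With probability one, no time is ambiguous.*

(ii) *For every $i\geq 1$, the posterior of $A$ given the first $i$ events has independent increments almost surely on $\{T_i\le\tau\}$.*

*Without either assumption, the posterior has the form (2.1) for almost every finite record in which no event time is ambiguous.*

**Proof.** We begin with the last assertion. If no event time is ambiguous, all active clocks with label $e$ have one common reading at $t_i$. An explanation is then a free choice, for each pair $(i,e)$, of $z_i(e)$ of these clocks. The set $S(\rho)$ does not depend on the choices, so every explanation belongs to $\mathscr R(h)$.

Each choice affects only the factor of $\Phi_{\rho,\tau}$ that belongs to the corresponding reading. Hence $\sum_\rho\Phi_{\rho,\tau}(a)$ is again a product of functions of the separate jumps $a\{s\}$. As in (3.6), the posterior has the form (2.1).

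The first $i$ events are the complete record of the clock model in which all exposures are set to zero after the $i$th event. So (i) implies (ii).

Conversely, suppose that (i) fails. By left continuity there are $i\ge0$, rationals $t'<t''\le\tau$ and indices $k\ne l$ such that the following has positive probability:

- $T_i<t'$ and $T_{i+1}>t''$;
- the clocks $k$ and $l$ attached to the first $i$ events have the same label, and they are active with different readings throughout $[t',t'']$.

By (3.4), there is then a set of histories $h$, of positive $M_i$-measure, for which $t_i<t'$, the second property holds and some admissible $\rho$ satisfies $\int\Phi_{\rho,t''}\,dP_{S(\rho)}>0$.

Take such $h$ and $\rho$, and any $t\in[t',t'']\setminus D(h)$. Extend $h$ to $h'$ by one ring at $t$ with the common label, and stop the model there. Put $s=\theta_k(t)$ and $s'=\theta_l(t)$.

Both $(\rho,\{k\})$ and $(\rho,\{l\})$ are admissible. In their weights, the factors for $U\cup S(\rho)$ are at least as large as those of $\rho$ at time $t''$, since further silent visits can only decrease them. The product of these factors is therefore positive. The polynomial attached to the new point is positive on $(0,1)$, and $G_s$ and $G_{s'}$ charge that interval. So both weights are positive, and each of the events $\{A\{s\}>0\}$ and $\{A\{s'\}>0\}$ has positive posterior probability.

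On the other hand, $s$ and $s'$ lie outside $U\cup V(h)$, and the last event is a single ring. No explanation of $h'$ has fixed jumps at both points. So the intersection of the two events has posterior probability zero, and the increments are not independent. The histories $h'$ form a set of positive $M_{i+1}$-measure on which the marginal density is positive. Thus (ii) fails. □

We turn to $n$ independent copies of a clock model, generated under a true measure $\alpha(s)\,ds$. Let $J$ be a bounded Borel set that contains all readings of active clocks. In the rest of this section, $\mathrm E$ denotes expectation for one copy under the truth. Put $m(s)=\mathrm EY_\bullet(s)$, and let $K$ be the number of visits that one copy makes at its event times. We impose two conditions.

**(C1)** $U=\varnothing$ and $\sup_{s\in J}G_s([0,1])<\infty$. For some $x_0\in(0,1)$, the restriction of $G_s$ to $[0,x_0]$ has a Lebesgue density $g(s,x)$ that is bounded and bounded away from zero on $J\times(0,x_0]$. For each $s\in J$, $g(s,x)$ has a limit $g(s)$ as $x\downarrow0$.

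**(C2)** The function $\alpha$ is positive and integrable on $J$, $m$ is finite on $J$, $\mathrm EK<\infty$ and $\inf_{s\in J}\mathrm E\min\{Y_\bullet(s),1\}>0$.

Condition (C1) is of the type under which Kim and Lee (2001) proved consistency for right-censored data. A beta process satisfies it, with $g=a_0c$, if $a_0$ and $c$ are bounded and bounded away from zero on $J$.

For a function $f$ on $J$, write

$$
\lambda_e^f(t)=\sum_{k:\,e_k=e}Y_k(t)\,v_k(t)\,f(\theta_k(t)),
$$

where the sum is over active clocks. Thus $\lambda_e^\alpha$ is the true intensity of $N_e$. Put $\beta=g/m$ and

$$
\alpha_\infty(s)=\frac{\beta(s)}{m(s)}\ \mathrm E\sum_{\text{visits }(k,t)\text{ to }s}Y_k(t)\,\frac{\lambda^\alpha_{e_k}(t)}{\lambda^\beta_{e_k}(t)}.\tag{3.9}
$$

**Theorem 3.3.** *Assume (C1) and (C2), and let $J_y=J\cap(-\infty,y]$. For every $\varepsilon>0$, the posterior probability, given $n$ copies, of*

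$$
\sup_y\Big|A(J_y)-\int_{J_y}\alpha_\infty(s)\,ds\Big|>\varepsilon
$$

*tends to zero in probability.*

*The posterior is consistent, that is, $\alpha_\infty=\alpha$ almost everywhere on $J$, if and only if the following holds almost surely for almost every $t$: the function $\alpha m/g$ takes equal values at the readings of any two active clocks with the same label.*

*In particular, all priors satisfying (C1) are consistent at $\alpha$ if and only if the ambiguous times almost surely have Lebesgue measure zero.*

The proof is given in the Appendix.

**Remark.** Formula (3.9) is one step, started at $\beta$, of the population EM algorithm. It attributes events to clocks as if the intensity were $\beta$, and then divides the attributed events by the exposure. For Hawkes processes, this algorithm is that of Marsan and Lengliné (2008). The posterior stops after one step because, by (3.8), the attribution of an event depends on the other events only through the exposures.

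## 4. Examples

**Example 1.** *The multiplicative model.* Give each subject its own label and one clock with $\theta(t)=t$. There is only one explanation, so the posterior is $Q_\rho$. With $b=0$ and $U$ finite, this gives Theorems 3.1–3.3 of Kim (1999). Placing the components of a multivariate intensity on disjoint intervals gives his Theorem 3.4.

In Theorem 3.1 above, the exposure of a subject may also depend on the histories of the other subjects. If there is a drift, a point outside $U$ with a single ring need not be a jump of $A$. The posterior probability of no jump comes from the atom of $G_s$ at zero.

**Example 2.** *Effective age.* Give each unit its own label and one clock, which shows its effective age [see Hollander and Peña (2004)]. The age after a repair and the speed of aging may be arbitrary known functions of the history of all units. No time is ambiguous, so Lévy priors are conjugate, although a unit may pass the same age many times.

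Suppose that the exposures are 0 or 1 and that the prior is a beta process with parameters $a_0$ and $c$. If $d\geq1$ failures occur at effective age $s$, the posterior jump at $s$ is beta with parameters $d$ and $c(s)+Y_\bullet(s)-d$. So the posterior is a beta process with concentration $c+Y_\bullet$ and mean

$$
\frac{c(s)a_0(s)\,ds+N_\bullet(ds)}{c(s)+Y_\bullet(s)},
$$

where $N_\bullet$ counts failures by effective age. When every repair resets the age to zero, this is the renewal case treated by Phelan (1990).

**Example 3.** *Additive hazards on two time scales.* Give each subject its own label and two clocks, which read an age effect and a calendar effect on disjoint intervals. Let $U=\varnothing$. Suppose that two subjects from different cohorts die at exactly the same age and that there are no other coincidences. By Theorem 3.1, both deaths are attributed to age with posterior probability one.

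Theorem 3.3 is informative even when the two scales run together. Let one copy consist of two Poisson processes, with intensities $\alpha_1(t)$ and $\alpha_1(t)+\alpha_2(t)$, where $\alpha_1$ and $\alpha_2$ are positive and integrable. Both functions are identifiable. Their mean exposures are 2 and 1, so under (C1) formula (3.9) gives

$$
\alpha_{2,\infty}=\frac{2g_2}{g_1+2g_2}\,(\alpha_1+\alpha_2).
$$

The limit is a fraction of the second intensity that is fixed by the prior.

**Example 4.** *Hawkes process.* Use one label and exposure 1. Start one clock at time 0, and start a further clock, reading the elapsed time, at every ring. Then

$$
\Lambda(t)=A((0,t])+\int_{(0,t)}A((0,t-u])\,dN(u).
$$

This is one cluster of a Hawkes process [Hawkes and Oakes (1974)]. Immigration would require one more clock, reading a separate interval. An explanation is a family tree, and the points that receive rings are the lags between parents and children.

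Let $U=\varnothing$. Then, almost surely, $\mathscr R(h)$ consists of the trees whose distinct lags form a basis of the group $\mathbb Zt_1+\dots+\mathbb Zt_q$. To see this, note that a tied event time is an integer combination of earlier times. By (3.7), an untied time almost surely lies outside their rational span. So the rank of the group is the number $r$ of untied events. The lags of any tree generate the group, and hence form a basis exactly when there are $r$ of them. Now apply (3.3).

For instance, take three single events at $t_1<t_2<t_1+t_2$, with $t_1/t_2$ irrational and $\tau\ge t_1+2t_2$. Of the six trees, only three belong to $\mathscr R(h)$. Their lags are

$$
(t_1,t_2,t_1),\qquad(t_1,t_2,t_2),\qquad(t_1,\,t_2-t_1,\,t_1).
$$

Each of these lags is visited four times. Under a beta process with constant parameters the three weights are therefore equal. For almost every such record, $A$ jumps at $t_1$ with posterior probability one. It jumps at $t_2$ with probability $2/3$ and at $t_2-t_1$ with probability $1/3$, but never at both.

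Finally, let the truth $\alpha$ be positive and bounded on $J=(0,\tau]$. Then $1+N$ is dominated by a Yule process, and the first clock visits every point of $J$. So (C2) holds, with $m(s)=1+\mathrm EN(\tau-s)$. After the first event, two of the clocks read $t$ and $t-T_1$, and $T_1$ has a positive density on $J$. By Theorem 3.3, a prior satisfying (C1) is consistent for independent clusters if and only if $\alpha(s)\{1+\mathrm EN(\tau-s)\}$ is almost everywhere a constant multiple of $g(s)$.

## APPENDIX

### A.1. Moments of a posterior jump

**Lemma 2.** *Assume (C1). Let $s\in J$ and $y_1,\dots,y_p\in[0,1]$, and put*

$$
W=\sum_iy_i,\qquad \ell(x)=\prod_i(1-y_ix),\qquad I_j=\int x^j\ell(x)\,G_s(dx),\quad j=0,1,2.
$$

*There are positive constants $c_1$ and $c_2$, depending only on the prior and $J$, such that*

$$
I_0\ge c_1(1+W)^{-1},\qquad I_j\le c_2(1+W)^{-j-1}.
$$

*If $s$ is fixed and the list $(y_i)$ varies with $n$ so that $W/n\to m\in(0,\infty)$, then*

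$$
n^{j+1}I_j\to j!\,g(s)\,m^{-j-1}.
$$

**Proof.** We have $1-Wx\le\ell(x)\le e^{-Wx}$. So $\ell\ge1/2$ on $[0,x_0/(2+2W)]$, which gives the lower bound. The upper bound follows from $I_j\le G_s([0,1])$ and

$$
I_j\le j!\,W^{-j-1}\sup g+e^{-x_0W}G_s([0,1]).
$$

For $x\le1/2$ we have $|\log\ell(x)+Wx|\le Wx^2$. Hence $\ell(y/n)\to e^{-my}$ for each $y>0$. Substitute $x=y/n$ in the integral over $[0,x_0]$ and apply dominated convergence, using $\ell(y/n)\le e^{-my/2}$ for large $n$. The integral over $(x_0,1]$ is exponentially small. □

### A.2. Proof of Theorem 3.3

Below, $\mathrm E$ is expectation under the truth, and $C$ denotes constants that depend on neither $n$ nor $s$.

*The posterior is determined under the truth.* Given the past, each ringing time has a Lebesgue density on the observation interval. So the true law of the combined record is absolutely continuous with respect to $\sum_qM_q$. Almost surely every event is an untied single ring of an active clock.

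For such a record every explanation is admissible, and by (C1) it has positive weight. By (3.7), the true law is therefore absolutely continuous with respect to the marginal law. So every version of the posterior agrees almost surely with the one in Corollary 3.1.

*Convergence.* Let $\delta$ be the infimum in (C2), so that $m\ge\delta$ on $J$. Suppose that $W$ is at least the sum of $n-1$ independent copies of $Y_\bullet(s)$. Hoeffding's inequality, applied to $\min\{Y_\bullet(s),1\}$, gives

$$
\Pr\{W\le(n-1)\delta/2\}\le e^{-(n-1)\delta^2/2}.
$$

Hence

$$
\mathrm E(1+W)^{-2}\le Cn^{-2}.\tag{A.1}
$$

The posterior mean of $A^0(J)$ is $\int_J\int\ell_s(x)\,G_s(dx)\,ds$. By Lemma 2 and (A.1) its expectation is $O(1/n)$, so $A^0$ is negligible. Fix a Borel set $B\subset J$. It remains to study $Z_n=\sum_iX_i\,I(\Theta_i\in B)$.

Consider a visit $(k,t)$ made by the first copy at one of its event times, and put $s=\theta_k(t)$. Let $W$ and $I_j(k,t)$ be as in Lemma 2, for the exposures of all other visits to $s$ in the $n$ copies. Conditionally on the first copy, $s$ is fixed, and $W$ is a finite nonnegative constant plus a sum of $n-1$ independent copies of $Y_\bullet(s)$. So (A.1) holds conditionally, and $W/n\to m(s)$ almost surely. Lemma 2 gives

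$$
nI_0(k,t)\to\beta(s),\qquad n^2I_1(k,t)\to\frac{\beta(s)}{m(s)},\qquad \frac{I_j(k,t)}{I_0(k,t)}\le\frac{C}{(1+W)^j}.\tag{A.2}
$$

By (3.8), the $j$th posterior moment of $X_i$ is a weighted average of the ratios $I_j/I_0$ over the candidate clocks. It is therefore at most their sum. The terms of $Z_n$ are independent a posteriori, and the copies play symmetric roles. So (A.1) and (A.2) show that the expected posterior variance of $Z_n$ is at most $C\,\mathrm EK/n$.

The posterior mean of $Z_n$ is $n^{-1}\sum_{p=1}^n\zeta_{np}$, where

$$
\zeta_{np}=\sum_{t}\frac{\sum_kY_k(t)\,v_k(t)\,I(\theta_k(t)\in B)\,n^2I_1(k,t)}{\sum_kY_k(t)\,v_k(t)\,nI_0(k,t)}.
$$

Here $t$ runs over the event times of copy $p$, and $k$ runs over the active clocks with the observed label $e$. By (A.2), almost surely

$$
\zeta_{np}\to\zeta_p=\sum_t\frac{\lambda_e^{f}(t)}{\lambda_e^\beta(t)},\qquad f=I_B\,\beta/m .
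$$

Let $K_1$ be the value of $K$ for the first copy. Then $\zeta_1\le K_1/\delta$. By (A.1), (A.2) and Minkowski's inequality, the conditional second moment of $\zeta_{n1}$ given the first copy is at most $CK_1^2$. So the conditional expectation of $|\zeta_{n1}-\zeta_1|$ tends to zero and is bounded by $CK_1$. Hence $\mathrm E|\zeta_{n1}-\zeta_1|\to0$.

By symmetry and the law of large numbers, the posterior mean of $Z_n$ converges in probability to $\mathrm E\zeta_1$. The ratio $\lambda_e^f/\lambda_e^\beta$ is predictable, and $N_e$ has intensity $\lambda_e^\alpha$. With the convention $0/0=0$, the substitutions $s=\theta_k(t)$ give

$$
\mathrm E\zeta_1=\mathrm E\int_0^\tau\sum_e\frac{\lambda_e^f(t)\,\lambda_e^\alpha(t)}{\lambda_e^\beta(t)}\,dt=\int_B\alpha_\infty(s)\,ds<\infty .
$$

Chebyshev's inequality now shows that the posterior of $A(B)$ concentrates at this value. The function $y\mapsto A(J_y)$ is nondecreasing, and its limit is continuous and bounded. Uniformity in $y$ follows by taking a finite grid.

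*The criterion.* Define a symmetric measure $\Gamma$ on $J\times J$ by

$$
\int\phi\,d\Gamma=\mathrm E\int_0^\tau\sum_e\frac1{\lambda_e^\beta}\sum_{k,l:\,e_k=e_l=e}Y_kv_k\beta(\theta_k)\ Y_lv_l\beta(\theta_l)\ \phi(\theta_k,\theta_l)\,dt .
$$

Summing over $l$ and substituting $s=\theta_k(t)$ shows that its marginals are $\beta(s)m(s)\,ds=g(s)\,ds$. Thus $\Gamma$ is finite. We may assume that $J$ has positive measure, since otherwise there is nothing to prove.

Let $(\Theta,\Theta')$ have law proportional to $\Gamma$, with expectation $\mathrm E_\Gamma$, and put $\varphi=\alpha/\beta=\alpha m/g$. The variable $\varphi(\Theta)$ is integrable, because $\int_J\alpha m\,ds$ is the expected number of events of one copy, which is at most $\mathrm EK$. Taking $\phi(s,s')=I_B(s)\varphi(s')$ and comparing with (3.9), we obtain

$$
\mathrm E_\Gamma[\varphi(\Theta')\mid\Theta]=\alpha_\infty(\Theta)/\beta(\Theta).
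$$

So consistency is equivalent to $\mathrm E_\Gamma[\varphi(\Theta')\mid\Theta]=\varphi(\Theta)$.

Suppose that this identity holds. Since $\varphi(\Theta)$ and $\varphi(\Theta')$ have the same law, equality holds in the conditional Jensen inequality for the strictly convex function $\sqrt{1+x^2}$. Hence $\varphi(\Theta')=\varphi(\Theta)$ almost surely. The converse is immediate. All terms of $\Gamma$ that come from active clocks have positive coefficients, so this is the criterion of the theorem.

If almost no time is ambiguous, the criterion holds for every $g$. Conversely, suppose that it holds for $g(s)=1$ and for $g(s)=e^s$, both of which arise from beta processes satisfying (C1). Then both $\alpha(s)m(s)$ and $\alpha(s)m(s)e^{-s}$ agree at the two readings. Since $\alpha m>0$, the readings are equal. □

## REFERENCES

Aalen, O. O. (1978). Nonparametric inference for a family of counting processes. *Ann. Statist.* **6** 701–726.

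Antoniak, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2** 1152–1174.

Broderick, T., Wilson, A. C. and Jordan, M. I. (2018). Posteriors, conjugacy, and exponential families for completely random measures. *Bernoulli* **24** 3181–3221.

Del Sole, C., Lijoi, A. and Prünster, I. (2026). Principled estimation and prediction with competing risks: a Bayesian nonparametric approach. arXiv:2604.26559.

Doksum, K. A. (1974). Tailfree and neutral random probabilities and their posterior distributions. *Ann. Probab.* **2** 183–201.

Donnet, S., Rivoirard, V. and Rousseau, J. (2020). Nonparametric Bayesian estimation for multivariate Hawkes processes. *Ann. Statist.* **48** 2698–2727.

Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. *J. Appl. Probab.* **11** 493–503.

Hjort, N. L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. *Ann. Statist.* **18** 1259–1294.

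Hjort, N. L. (2003). Topics in nonparametric Bayesian statistics. In *Highly Structured Stochastic Systems*. Oxford Univ. Press. Also arXiv:2605.20817.

Hollander, M. and Peña, E. A. (2004). Nonparametric methods in reliability. *Statist. Sci.* **19** 644–651.

James, L. F. (2005). Bayesian Poisson process partition calculus with an application to Bayesian Lévy moving averages. *Ann. Statist.* **33** 1771–1799.

James, L. F. (2006). Poisson calculus for spatial neutral to the right processes. *Ann. Statist.* **34** 416–440.

Kim, Y. (1999). Nonparametric Bayesian estimators for counting processes. *Ann. Statist.* **27** 562–588.

Kim, Y. and Lee, J. (2001). On posterior consistency of survival models. *Ann. Statist.* **29** 666–686.

Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge Univ. Press.

Lo, A. Y. and Weng, C.-S. (1989). On a class of Bayesian nonparametric estimates. II. Hazard rate estimates. *Ann. Inst. Statist. Math.* **41** 227–245.

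Marsan, D. and Lengliné, O. (2008). Extending earthquakes' reach through cascading. *Science* **319** 1076–1079.

Phelan, M. J. (1990). Bayes estimation from a Markov renewal process. *Ann. Statist.* **18** 603–616.

Sethuraman, J. and Hollander, M. (2009). Nonparametric Bayes estimation in repair models. *J. Statist. Plann. Inference* **139** 1722–1733.

Wu, Y., Srivastava, S., Hay, N., Du, S. and Russell, S. (2018). Discrete-continuous mixtures in probabilistic programming: generalized semantics and inference algorithms. In *Proc. 35th International Conference on Machine Learning*.
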